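\documentclass{autart}
\usepackage{mathtools}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\XDA}{\mathcal{X}_{\mathrm{DA}}}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Feasible Volume of Distributionally Robust MPC under Reduced Disturbance-Affine Feedback Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributionally robust Model Predictive Control (MPC) with disturbance-affine feedback is known to have an initial feasible set at least as large as that of a tube-based controller. This study quantifies the comparison for linear systems with $n\ge2$ states, polytopic constraints, a fixed ambiguity set and a horizon of at least two. No symmetry is assumed. The feedback is confined to the best $m$-dimensional affine family, and the loss is measured by the $n$-th root of the ratio of the feasible volumes. In the worst case over all problems, with any number of inputs, the loss is unbounded for every $m<n$. For $m=n$ we determine the worst-case loss exactly, and it is asymptotic to $\sqrt{2\pi n/e}$. For every $m\ge n$, its excess over one equals $m^{-2/(n-1)}\sqrt{1+n/\log(2+m/n)}$ up to universal constants. Finally, if the constraints can be written with $M$ linear inequalities, then $n$ parameters achieve a loss of $O(\log(1+M/n))$. As a bound in terms of $M$, this is optimal up to a factor of order $(\log\log M)^2$.
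\end{abstract}

\end{frontmatter}

\section{Introduction}
A predictive controller for a disturbed system has to plan how it will react to future disturbances, and this plan determines the states from which it can be started. Tube-based MPC fixes the reaction offline and optimizes only a nominal trajectory \cite{chisci,mayne}. Disturbance-affine MPC optimizes the reaction online \cite{bental,goulart}. The problem stays convex, but the number of feedback variables grows quadratically with the horizon.\par
The same choice arises when the disturbance distribution is known only through samples and is described by a Wasserstein ambiguity set \cite{mek}. Tube-based schemes for this setting are given in \cite{mark,aolaritei}. Chen and Doerschel \cite{cd} introduced Disturbance-Affine Distributionally Robust (DA-DR) MPC. Their comparison theorem \cite[Section~6.3]{cd} states that, if a tube-based strategy is strictly feasible, then the initial feasible set of DA-DR MPC is at least as large as that of the tube. Size is measured there by volume. The theorem leaves open how large the gain can be and how many feedback variables are needed to obtain it.\par
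Many designs lie between the two extremes. The feedback matrix can be optimized offline \cite{parsi}, blocked \cite{oldewurtel}, required to be block Toeplitz \cite{sieber}, combined from a few precomputed gains \cite{koegel}, or reduced to features extracted from samples \cite{lee}. The feasible sets of these designs are typically compared with that of the full parameterization through numerical examples. Worst-case ratios are available for a different question, namely the optimal cost of affine versus arbitrary policies in two-stage problems \cite{bg,eg}. We are not aware of a published result that determines the worst-case loss of feasible volume as a function of the number of feedback variables.\par
In this work, we determine that function for all affine families of feedback matrices, for systems with $n\ge2$ states and arbitrarily many inputs. We first show that every linear image of a polytope can be reproduced, to any accuracy, by a DA-DR MPC problem in which the feedback selects the point of the polytope. The comparison of controllers thereby becomes a volume problem for sections of a simplex. Its solution shows that $n$ feedback variables are necessary and sufficient for a bounded worst-case loss. It also gives the exact constant at this threshold, and the order of the loss for every larger number of variables. The upper bounds do not depend on the horizon or the samples, and the lower bounds hold even when a strictly feasible tube exists. Furthermore, we prove that with $n$ variables the loss is at most logarithmic in the size of the optimization problem. The results are collected in Theorem~\ref{main}.

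\section{Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. Its unit ball in $\R^n$ is $\mathbb{B}$ and has volume $\omega_n$. For a compact convex set $\mathcal{K}\subset\R^n$, the support function is $h_{\mathcal{K}}$, the polar is $\mathcal{K}^\circ$, and the volume radius is $\vr\mathcal{K}:=(\vol\mathcal{K}/\omega_n)^{1/n}$. The probability simplex in $\R^J$ is $\Delta_J$, the all-ones vector is $\mathbf{1}$, and $\gamma$ is a standard Gaussian vector in $\R^n$. Inequalities and absolute values of vectors are taken entrywise. The letter $C$ denotes universal constants whose value may change from line to line.

\subsection{Ambiguity Set and Risk Measure}
Let $\mathcal{B}_\epsilon$ be the set of distributions of the disturbance sequence that are supported on the admissible sequences and lie within $1$-Wasserstein distance $\epsilon>0$, for the $\ell_1$-norm, of the empirical distribution of $N$ samples. For $\alpha\in(0,1)$, the Conditional Value-at-Risk of a function $g$ under $\nu$ is
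\begin{equation}
\mathrm{CVaR}^\nu_\alpha(g):=\inf_{t\in\R}\left[\alpha^{-1}\E_\nu(g+t)_+-t\right].
\end{equation}
The functional $g\mapsto\sup_{\nu\in\mathcal{B}_\epsilon}\mathrm{CVaR}^\nu_\alpha(g)$ is monotone, convex, continuous in the supremum norm, and at most $\sup g$. The proofs use no other property of it.

\subsection{Volume Inequalities}
We rely on the following published results.
\begin{thm}\label{tools}
Let $n\ge2$ and let $\mathcal{K}\subset\R^n$ be non-empty, compact and convex.
\begin{enumerate}
\item[(V1)] (Urysohn, see \cite{pisier}.) The volume radius of $\mathcal{K}$ is at most the mean of $h_{\mathcal{K}}$ over the unit sphere. In particular, $\vr\mathcal{K}\le\sqrt{2/n}\;\E h_{\mathcal{K}}(\gamma)$.
\item[(V2)] (Macbeath \cite{macbeath}.) If a polytope $\mathcal{Q}\subset\mathbb{B}$ has at most $d$ vertices, then $\mathcal{K}$ contains a polytope with at most $d$ vertices and volume at least $(\vr\mathcal{Q})^n\vol\mathcal{K}$.
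\item[(V3)] (Lewis \cite{lewis}.) For every $d$-dimensional subspace $E\subseteq\R^J$ there are $\beta_j\ge0$ and unit vectors $q_j\in\R^d$ such that $\sum_j\beta_jq_jq_j^\top=I$ and $y\mapsto(\beta_j\langle q_j,y\rangle)_{j\le J}$ is an isomorphism of $\R^d$ onto $E$.
\item[(V4)] (Brascamp--Lieb inequality in Ball's form \cite{ball}.) For such $\beta_j,q_j$ and every integrable $\varphi:\R\to[0,\infty)$,
\[
\int_{\R^d}\prod_{j:\beta_j>0}\varphi(\langle q_j,y\rangle)^{\beta_j}\,dy\le\Big(\int_\R\varphi\Big)^d .
\]
\item[(V5)] (Carl--Pajor \cite{cp}, Gluskin \cite{gluskin}; see also \cite{bf,bp}.) If $M\ge n$, $\|r_j\|\le r$ and $\mathcal{L}=\operatorname{conv}\{\pm r_1,\dots,\pm r_M\}\subset\R^n$, then
\[
(\vol\mathcal{L})^{1/n}\le\frac{Cr\sqrt{\log(1+M/n)}}{n},\qquad
(\vol\mathcal{L}^\circ)^{1/n}\ge\frac{1}{Cr\sqrt{\log(1+M/n)}}.
\]
\item[(V6)] (Lewis, Figiel--Tomczak-Jaegermann and Pisier, see \cite{pisier}.) If $\mathcal{K}=-\mathcal{K}$ has non-empty interior, there is a symmetric positive definite matrix $\Theta$ with
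$\E h_{\Theta\mathcal{K}^\circ}(\gamma)\,\E h_{\Theta^{-1}\mathcal{K}}(\gamma)\le Cn\log n$.
\end{enumerate}
\end{thm}

\section{Problem Formulation}
The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_k\in\R^n,\quad u_k\in\R^{n_u},\quad w_k\in\mathcal{W}\subset\R^{n_w}.
\end{equation}
The disturbance set $\mathcal{W}$, the input set $\mathcal{U}$ and the state set $\mathcal{X}=\{x:Fx\le f\}$ are compact polytopes, and $\mathcal{W}$ has non-empty interior. A terminal polytope $\mathcal{X}_f\subseteq\mathcal{X}$ and a gain $K_f$ satisfy
\begin{equation}\label{rpi}
(A+BK_f)\mathcal{X}_f\oplus D\mathcal{W}\subseteq\mathcal{X}_f,\qquad K_f\mathcal{X}_f\subseteq\mathcal{U}.
\end{equation}
Over a horizon $N_h\ge2$, the states $x_i$ are predicted from $x_0=x$ under the policy
\begin{equation}\label{policy}
u_i=c_i+\sum_{l<i}K_{l,i}w_l,\qquad 0\le i<N_h .
\end{equation}
The vector $\mathbf{c}$ stacks the $c_i$. The vector $\mathbf{v}\in\R^{n_v}$, with $n_v=\frac12n_un_wN_h(N_h-1)$, stacks the entries of the $K_{l,i}$. The constraints of DA-DR MPC are
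\begin{align}
&u_i\in\mathcal{U}\ \ (0\le i<N_h),\quad x_{N_h}\in\mathcal{X}_f\qquad\text{for all }\mathbf{w}\in\mathcal{W}^{N_h},\label{hard}\\
&x\in\mathcal{X},\qquad\sup_{\nu\in\mathcal{B}_\epsilon}\mathrm{CVaR}^\nu_\alpha\big(g(x,\mathbf{c},\mathbf{v},\cdot)\big)\le0\qquad\text{for all }g\in\mathcal{G}.\label{soft}
\end{align}
Here $\mathcal{G}$ is a finite family. Each $g\in\mathcal{G}$ is the maximum of some of the residuals $F_jx_i-f_j$, possibly also maximized over the first few disturbances. This covers both the joint chance constraint and the $t$-step-ahead constraints of \cite{cd}. The condition $x\in\mathcal{X}$ only serves to bound the feasible set, and it may be dropped when that set is bounded anyway.\par
Let $\mathcal{Z}$ be the set of triples $(x,\mathbf{c},\mathbf{v})$ that satisfy \eqref{hard} and \eqref{soft}. For fixed $\mathbf{w}$ the predictions are affine in the triple, so $\mathcal{Z}$ is closed and convex. It is bounded because $\mathcal{X}$ and $\mathcal{U}$ are bounded and $\mathcal{W}$ has interior points. Its projection $\XDA$ onto $x$ is the initial feasible set.
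\begin{assum}\label{body}
The set $\XDA$ has positive volume.
\end{assum}
\begin{defn}
A problem is \emph{regular} if $\mathcal{X}_f$ is the largest subset of $\mathcal{X}$ satisfying \eqref{rpi}, and the tube-based strategy $K_{l,i}=K_f(A+BK_f)^{i-l-1}D$ satisfies all constraints strictly for some $(x,\mathbf{c})$. A problem has \emph{size at most} $M$ if $\mathcal{Z}$ is the projection of a polyhedron defined by at most $M$ inequalities and any number of equalities.
\end{defn}
Regularity reflects the setting of the comparison theorem in \cite{cd}, and it implies Assumption~\ref{body}. The dual reformulations in \cite{mek,cd} give a size that is polynomial in $N$, $N_h$, the dimensions and the numbers of facets.

\section{Reduced Disturbance-Affine Strategy}
A reduced strategy confines $\mathbf{v}$ to an affine subspace $\mathcal{S}\subseteq\R^{n_v}$ and leaves $\mathbf{c}$ free. The subspace may depend on all problem data, including the samples, but not on $x$. The online problem remains convex and has $\dim\mathcal{S}$ feedback variables. Its initial feasible set is
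\begin{equation}
\mathcal{X}(\mathcal{S}):=\{x:(x,\mathbf{c},\mathbf{v})\in\mathcal{Z}\text{ for some }\mathbf{c}\text{ and some }\mathbf{v}\in\mathcal{S}\}.
\end{equation}
Every tube-based strategy, with a constant or a time-varying gain, corresponds to a single point $\mathcal{S}$. Blocking, Toeplitz structure and the interpolation of precomputed feedback matrices give subspaces of positive dimension.
\begin{defn}
The \emph{loss} of a problem with $m$ feedback variables is
\begin{equation}
\rho_m:=\inf_{\dim\mathcal{S}\le m}\left(\frac{\vol\XDA}{\vol\mathcal{X}(\mathcal{S})}\right)^{1/n}.
\end{equation}
For arbitrary fixed $N_h\ge2$, $\alpha$, $\epsilon$ and $N$, let $\Gamma(n,m)$ be the supremum of $\rho_m$ over all regular problems with $n$ states.
\end{defn}
In this notation, the volume comparison of \cite{cd} corresponds to the inequality $\rho_0\ge1$.
\begin{rem}
The usual candidate for recursive feasibility shifts the policy by one step and appends the terminal law. Its feedback part is $\Psi(\mathbf{v})$, where the affine map $\Psi$ does not depend on $x$, $\mathbf{c}$ or the realized disturbance. Suppose this candidate is always feasible for the full problem. Then the controller that uses $\Psi^k(\mathcal{S})$ at time $k$ is recursively feasible from $\mathcal{X}(\mathcal{S})$, with at most $\dim\mathcal{S}$ feedback variables at every step.
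\end{rem}

\section{Feasible Set Reformulation}
This section reduces lower bounds on the loss to a geometric problem. A \emph{model} is a pair $(\mathcal{P},T)$ with the following properties. The set $\mathcal{P}$ is the intersection of $\Delta_J$ with an affine subspace and contains a vector $\lambda^\circ$ with positive entries. The matrix $T\in\R^{n\times J}$ satisfies $\vol T\mathcal{P}>0$. Every polytope is affinely equivalent to such a set $\mathcal{P}$ through its suitably scaled facet slacks. Define
\begin{equation}
b_m:=\sup\{\vol T\Lambda:\ \Lambda\subseteq\mathcal{P}\text{ compact and convex},\ \dim\Lambda\le m\}.
\end{equation}
We will construct control problems whose loss is at least approximately $(\vol T\mathcal{P}/b_m)^{1/n}$. This ratio is invariant under scaling of $T$, so in the construction we assume $|T_{ij}|\le\frac12$.\par
Let $\mathcal{W}=[-1,1]^n$. The input is $u=(\lambda-\lambda^\circ,y^1,\dots,y^n)$, where $\lambda$ ranges over the affine hull of $\mathcal{P}$ and $y^i\in\R^J$. Set
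\begin{equation}\label{gadget}
\mathcal{U}_0:=\{u:|y^i|\le\lambda\text{ for all }i\},\qquad
Bu:=(\mathbf{1}^\top y^i)_{i\le n}+T(\lambda-\lambda^\circ).
\end{equation}
The inequalities force $\lambda\in\mathcal{P}$. Hence $\mathcal{U}_0$ is a compact polytope with at most $2nJ$ facets, and the origin is an interior point. For $\lambda\in\mathcal{P}$ and a disturbance $w=(w^1,\dots,w^n)$, define
\[
c^\lambda:=(\lambda-\lambda^\circ,0,\dots,0),\qquad K^\lambda w:=(0,w^1\lambda,\dots,w^n\lambda).
\]
The next lemma shows that a feedback which cancels the disturbance leaves no freedom in the feedforward term.
\begin{lem}\label{rigid}
Let $n\ge2$. A pair $(c,K)$ satisfies $BK=I$ and $c+K\mathcal{W}\subseteq\mathcal{U}_0$ if and only if $(c,K)=(c^\lambda,K^\lambda)$ for some $\lambda\in\mathcal{P}$.
\end{lem}
\begin{pf}
The pairs $(c^\lambda,K^\lambda)$ have both properties by \eqref{gadget}. Conversely, let $\lambda(w)$ and $y^i(w)$ be the affine functions defined by $c+Kw$, and let $\partial_l$ denote the derivative in $w^l$. The functions $\mu^{i\pm}:=\lambda\pm y^i$ are non-negative on $\mathcal{W}$. Since $\mathbf{1}^\top\lambda(w)=1$,
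\[
\delta_i:=1-\mathbf{1}^\top\partial_iy^i=\tfrac12\mathbf{1}^\top\big(\mu^{i+}(-e_i)+\mu^{i-}(e_i)\big)\ge0 .
\]
For $l\ne i$, all four points $\pm e_i\pm e_l$ belong to $\mathcal{W}$. Therefore
\begin{equation}\label{pin}
|\partial_l\mu^{i+}|\le\mu^{i+}(-e_i),\qquad|\partial_l\mu^{i-}|\le\mu^{i-}(e_i),
\end{equation}
which gives $\|\partial_l\lambda\|_1\le\delta_i$. The $l$-th diagonal entry of $BK=I$ now yields
\[
\delta_l=(T\partial_l\lambda)_l\le\delta_i/2\qquad\text{for all }i\ne l.
\]
As $n\ge2$, every $\delta_i$ vanishes. Thus $\lambda(w)$ is a constant $\lambda\in\mathcal{P}$, and $y^i(\pm e_i)=\pm\lambda$. By \eqref{pin}, $\partial_ly^i=0$ for $l\neq i$, so $y^i(w)=w^i\lambda$. \hfill$\square$
\end{pf}

\begin{prop}\label{realize}
Let $n\ge2$, $N_h\ge2$, $m\ge0$ and $\eta>0$. For every model there is a regular problem with $n$ states, $\mathcal{W}=[-1,1]^n$ and size at most $CN_h^2n^2J$ such that
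\begin{equation}
\rho_m^n\ge\frac{\vol T\mathcal{P}}{b_m+\eta}
\end{equation}
for all $\alpha$, $\epsilon$ and all samples.
\end{prop}
\begin{pf}
For parameters $a\in(0,\frac12]$ and $\theta\in[0,1]$, take $B$ from \eqref{gadget} and
\[
A=aI,\quad D=-a^{-1}I,\quad K_f=-aK^{\lambda^\circ},\quad
\mathcal{U}=(1+\theta)\mathcal{U}_0,\quad\mathcal{X}_f=(1+\theta)a^{-1}\mathcal{W}.
\]
Then $A+BK_f=0$ and $D\mathcal{W}\subseteq\mathcal{X}_f$. Moreover, $K_fx\in\mathcal{U}$ holds exactly when $x\in\mathcal{X}_f$. Hence $\mathcal{X}_f$ is the largest set satisfying \eqref{rpi}.\par
Since $A$ is invertible, the trajectories that satisfy \eqref{hard} are bounded uniformly in $\theta$. Let $\mathcal{X}$ be a cube whose interior contains all of them and $2a^{-1}\mathcal{W}$. Then \eqref{hard} implies \eqref{soft} with strict inequalities. For $\theta>0$, the tube with gain $K_f$ and $(x,\mathbf{c})=0$ keeps the inputs in $\mathcal{U}_0$ and the states in $D\mathcal{W}$, so the problem is regular. Each of the $O(N_hnJ)$ robust inequalities in \eqref{hard} involves an $\ell_1$-norm with $nN_h$ terms, which gives the size bound.\par
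First, let $\theta=0$. We have $x_{N_h}=z+Dw_{N_h-1}$, where
\[
z=a^{N_h}x+\sum_{i=0}^{N_h-1}a^{N_h-1-i}Bu_i-\sum_{i=0}^{N_h-2}a^{N_h-2-i}w_i
\]
does not depend on $w_{N_h-1}$. Because $\mathcal{X}_f=D\mathcal{W}$ is compact, the terminal constraint holds if and only if $z$ vanishes for all disturbances.\par
Consider a feasible triple. The coefficient of $w_{N_h-2}$ in $z$ gives $BK_{N_h-2,N_h-1}=I$. Setting all other disturbances to zero gives $c_{N_h-1}+K_{N_h-2,N_h-1}\mathcal{W}\subseteq\mathcal{U}_0$. By Lemma~\ref{rigid}, this pair equals $(c^\lambda,K^\lambda)$ with $\lambda\in\mathcal{P}$. Since $\lambda$ can be read off from $K^\lambda$, we have $\lambda=\ell(\mathbf{v})$ for a fixed linear map $\ell$.\par
From now on, volumes are measured in the coordinate $\xi:=T\lambda^\circ-a^{N_h}x$, which does not affect $\rho_m$. Evaluating $z=0$ at $\mathbf{w}=0$ gives
\begin{equation}\label{xi}
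\xi=T\ell(\mathbf{v})+\sum_{i=0}^{N_h-2}a^{N_h-1-i}Bc_i,\qquad c_i\in\mathcal{U}_0 .
\end{equation}
With $\kappa:=2\max_{u\in\mathcal{U}_0}\|Bu\|$, it follows that
\[
\mathcal{X}(\mathcal{S})\subseteq T(\ell(\mathcal{S})\cap\mathcal{P})\oplus a\kappa\mathbb{B}.
\]
By Steiner's formula and the monotonicity of intrinsic volumes, adding $a\kappa\mathbb{B}$ increases the volume of a convex subset of $T\mathcal{P}$ by no more than it increases that of $T\mathcal{P}$. We can therefore fix $a$ so small that $\vol\mathcal{X}(\mathcal{S})\le b_m+\eta/2$ whenever $\dim\mathcal{S}\le m$.\par
Conversely, let $\xi=T\lambda$ with $\lambda\in\mathcal{P}$. The inputs
\[
u_0=0,\qquad u_i=K^{\lambda^\circ}w_{i-1}\ \ (1\le i\le N_h-2),\qquad u_{N_h-1}=c^\lambda+K^\lambda w_{N_h-2}
\]
lie in $\mathcal{U}_0$ and give $z=0$. Hence $\XDA\supseteq T\mathcal{P}$ for $\theta=0$, and thus for every $\theta$.\par
It remains to find $\theta>0$ such that $\vol\mathcal{X}_\theta(\mathcal{S})\le b_m+\eta$ whenever $\dim\mathcal{S}\le m$, where the subscript indicates the value of $\theta$. Suppose that $\theta_k\downarrow0$ and that subspaces $\mathcal{S}_k$ violate this bound. All feasible triples lie in one compact set. Along a subsequence, the $\mathcal{S}_k$ therefore have equal dimensions, convergent base points and convergent orthonormal frames. Let $\mathcal{S}$ be the limit subspace. Every accumulation point of a sequence $x^{(k)}\in\mathcal{X}_{\theta_k}(\mathcal{S}_k)$ belongs to the compact set $\mathcal{X}_0(\mathcal{S})$. Each neighborhood of that set thus contains $\mathcal{X}_{\theta_k}(\mathcal{S}_k)$ for large $k$. This gives $\limsup_k\vol\mathcal{X}_{\theta_k}(\mathcal{S}_k)\le b_m+\eta/2$, a contradiction. \hfill$\square$
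\end{pf}

Next, we bound $b_m$ for two models. In the first, $\mathcal{P}$ is the whole simplex. An $m$-dimensional section of $\Delta_J$ can have arbitrarily many vertices, so the classical estimates for polytopes with few vertices \cite{bf,cp,gluskin} do not apply to it. The following lemma shows that its image nevertheless obeys the same volume bounds as a polytope with $m+1$ vertices. The proof of (a) adapts the cone argument of Ball \cite{ball}.
\begin{lem}\label{sections}
Let $n\ge2$, let $T\in\R^{n\times J}$ have unit columns $p_j$, and let $\Lambda\subseteq\Delta_J$ be non-empty, compact and convex with $\dim\Lambda\le m$. Define
\begin{equation}\label{sigma}
\sigma_n:=\left(\frac{\omega_n\,n!\,n^{n/2}}{(n+1)^{(n+1)/2}}\right)^{1/n},
\end{equation}
so that $1/\sigma_n$ is the volume radius of a regular simplex inscribed in $\mathbb{B}$. Then
\begin{enumerate}
\item[(a)] $\vr T\Lambda\le1/\sigma_n$ if $m=n$;
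\item[(b)] $\vr T\Lambda\le1-\frac14(m+1)^{-2/(n-1)}$;
\item[(c)] $\vr T\Lambda\le C\sqrt{\log(2+m/n)/n}$.
\end{enumerate}
\end{lem}
\begin{pf}
Apply (V3) to the linear span of $\Lambda$, whose dimension is $d\le m+1$. Taking traces gives $\sum_j\beta_j=d$. Let $\mathcal{Y}\subset\R^d$ be the set that corresponds to $\Lambda$ under $\lambda_j=\beta_j\langle q_j,y\rangle$. For $y\in\mathcal{Y}$ we have $y=\sum_j\lambda_jq_j$, so $\|y\|\le1$ and $\lambda_j\le\beta_j$.\par
(a) We may assume $\vol T\Lambda>0$, so that $d=n+1$. Let $\tilde p_j:=(1,p_j)$ and $\tilde T:=\sum_j\beta_j\tilde p_jq_j^\top$. For $s\ge0$ and $y\in\mathcal{Y}$, this matrix maps $sy$ to $(s,sT\lambda)$, and in particular it is invertible. Integrating $e^{-s}$ over the image cone gives
\[
n!\,\vol T\Lambda=|\det\tilde T|\int_{\operatorname{cone}\mathcal{Y}}e^{-\sum_j\beta_j\langle q_j,y\rangle}dy\le|\det\tilde T|,
\]
where (V4) is applied to the function $\varphi$ that equals $e^{-s}$ for $s\ge0$ and zero otherwise. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $(\det\tilde T)^2\le\det\sum_j\beta_j\tilde p_j\tilde p_j^\top$. The first diagonal entry of the last matrix is $n+1$, and the other $n$ diagonal entries sum to $n+1$. By Hadamard's inequality, its determinant is at most $(n+1)^{n+1}/n^n$. This proves (a).\par
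(b) Let $\delta:=\frac12d^{-2/(n-1)}$. For every unit vector $\zeta$,
\[
h_{T\Lambda}(\zeta)\le1-\delta+\sum_j\beta_j\big(\langle p_j,\zeta\rangle-1+\delta\big)_+ .
\]
Each positive part is at most $\delta$. It is supported on a spherical cap whose boundary has radius at most $\sqrt{2\delta}$. The area of this cap is at most that of a hemisphere with the same boundary, so its normalized measure is at most $\frac12(2\delta)^{(n-1)/2}=1/(2d)$. The spherical mean of $h_{T\Lambda}$ is thus at most $1-\delta/2$, and (V1) proves (b).\par
The proof of (c) is given in the Appendix. \hfill$\square$
\end{pf}
The second model is much smaller and has nearly the same loss for $m=n$. Its construction is also given in the Appendix.
\begin{lem}\label{small}
For every integer $t\ge2$ there is a model with $n=t^2$, $J=(2t)^t$, $T\mathcal{P}=[-1,1]^n$ and $b_n^{1/n}\le C(\log n)/t$.
\end{lem}

\section{Properties of Reduced DA-DR MPC}
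We first construct good subspaces for an arbitrary problem. We then combine these constructions with the lower bounds of the previous section.

\subsection{Guaranteed Feasible Volume}
The first construction interpolates policies that are feasible at selected states. Interpolation at vertices is a standard device, used for instance in \cite{bg} for simplices. Write
\begin{equation}
\psi(n,m):=m^{-2/(n-1)}\sqrt{1+\frac{n}{\log(2+m/n)}} .
\end{equation}
\begin{prop}\label{upper}
Suppose that Assumption~\ref{body} holds and $m\ge n\ge2$. Then $\rho_m\le\sigma_n$ and $\rho_m\le1+C\psi(n,m)$.
\end{prop}
\begin{pf}
Let $d=m+1$. Given $d$ states in $\XDA$, choose a feasible $\mathbf{v}$ for each and let $\mathcal{S}$ be the affine hull of these vectors. Since $\mathcal{Z}$ is convex, $\mathcal{X}(\mathcal{S})$ contains the convex hull of the states. By (V2),
\[
\rho_m\le1/\vr\mathcal{Q}
\]
for every polytope $\mathcal{Q}\subset\mathbb{B}$ with at most $d$ vertices. The regular simplex gives $\rho_m\le\sigma_n$.\par
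The other choices of $\mathcal{Q}$ are classical, cf.\ \cite{bf}. Let $k\ge2$ and $0<\delta\le1$, and take a maximal $\delta$-separated subset of the unit sphere of $\R^k$. Its convex hull contains the ball of radius $1-\delta^2/2$. By comparing volumes in a spherical shell, its cardinality is at most
\[
\frac{(1+\delta/2)^k-(1-\delta/2)^k}{(\delta/2)^k}\le2k(3/\delta)^{k-1}\le(12/\delta)^{k-1}.
\]
If $d\ge12^{n-1}$, the choice $k=n$ and $\delta=12d^{-1/(n-1)}$ gives
\begin{equation}\label{fine}
\rho_m\le1+144\,d^{-2/(n-1)} .
\end{equation}
If $d<12^{n-1}$, then $m^{-2/(n-1)}\ge1/144$, and it suffices to prove $\rho_m\le C\sqrt{n/\log(2+m/n)}$. For $d<12n$ this follows from $\sigma_n\le C\sqrt n$. Otherwise, let $k=\lfloor\log_{12}(d/n)\rfloor\in[1,n]$, and split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. In each block, choose at most $12^k$ unit vectors whose convex hull contains the ball of radius $\frac12$ of that block. Altogether there are at most $d$ vectors, and their convex hull contains $\frac12\lceil n/k\rceil^{-1/2}\mathbb{B}$. \hfill$\square$
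\end{pf}

The second construction uses the size of the problem. The feedback is scheduled as an affine function of the initial state, and the schedule is found by weighted least squares. The weights come from a determinant maximization in the manner of Kiefer and Wolfowitz \cite{kw}. Related uses of (V5) for subspaces and quotients appear in \cite{junge}.
\begin{prop}\label{logbound}
Suppose that Assumption~\ref{body} holds, $n\ge2$, and the problem has size at most $M$. Then $\rho_n\le C\log(1+M/n)$.
\end{prop}
\begin{pf}
Write the polyhedron as $\{z:s_j(z)\ge0,\ j\le M\}$, where $z$ ranges over an affine space and $s_j$, $x$ and $\mathbf{v}$ are affine functions of $z$. Triangulate the polytope $\XDA$, lift the vertices to the polyhedron and interpolate. This gives a continuous feasible map $x\mapsto z(x)$.\par
Let $X$ be uniform on $\XDA$, let $\bar z:=\E z(X)$, and let $H_0$ be the span of the vectors $z(x)-\bar z$. A slack with $s_j(\bar z)=0$ vanishes at every $z(x)$, and hence on $\bar z+H_0$. We discard these slacks, which only decreases $M$. On $H_0$, define the linear map
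\[
\Phi(h):=\big(s_j(\bar z+h)/s_j(\bar z)-1\big)_{j\le M}.
\]
The point $\bar z+h$ is feasible whenever $\|\Phi(h)\|_\infty\le1$. If $\Phi(h)=0$, the entire line $\bar z+\R h$ is feasible. Since $\XDA$ is bounded, the state component of such an $h$ is zero. The state component therefore defines a surjective linear map $T:H\to\R^n$ on $H:=\Phi(H_0)\subseteq\R^M$. Because slacks are non-negative, the random vector $Y:=\Phi(z(X)-\bar z)$ satisfies
\begin{equation}\label{moment}
TY=X-\E X,\qquad\E|Y_j|\le2\quad\text{for all }j.
\end{equation}
For a positive probability vector $\pi$, let $\Pi=\operatorname{diag}\pi$. Let $R:\R^n\to H$ be the right inverse of $T$ whose range is $\Pi$-orthogonal to $\ker T$. Denote its rows by $r_j^\top$ and set $\Sigma:=R^\top\Pi R\succ0$. For any fixed right inverse $R_0$ we have $\Sigma\preceq R_0^\top\Pi R_0\preceq R_0^\top R_0$. Hence
\[
\log\det\Sigma+\frac nM\sum_j\log\pi_j
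\]
attains its maximum at a positive $\pi$. The derivatives of $R$ with respect to $\pi$ take values in $\ker T$, so $\partial\Sigma/\partial\pi_j=r_jr_j^\top$. At the maximum, $r_j^\top\Sigma^{-1}r_j+n/(M\pi_j)$ is thus independent of $j$. Averaging with the weights $\pi_j$ shows that its value is $2n$.\par
A linear change of state coordinates does not affect $\rho_n$, so we may assume $\Sigma=I$. Then $\|r_j\|^2\le2n$. Since $y-RTy\in\ker T$ for $y\in H$, we also have
\[
Ty=R^\top\Pi y=\sum_j\pi_jy_jr_j .
\]
Let $\mathcal{L}:=\operatorname{conv}\{\pm r_j\}$. By \eqref{moment} and Markov's inequality, $\sum_j\pi_j|Y_j|\le4$ with probability at least $\frac12$. On this event $X-\E X\in4\mathcal{L}$. Consequently,
\[
\vol\XDA\le2\cdot4^n\vol\mathcal{L}.
\]
Choose a linear map $\tilde R:\R^n\to H_0$ with $\Phi\tilde R=R$, and let $\mathcal{S}$ be the set of feedback components of $\bar z+\tilde R\xi$ for $\xi\in\R^n$. For $\xi\in\mathcal{L}^\circ$, this point is feasible and has state $\E X+\xi$. Hence $\vol\mathcal{X}(\mathcal{S})\ge\vol\mathcal{L}^\circ$. The two estimates in (V5), with $r^2=2n$, complete the proof. \hfill$\square$
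\end{pf}

\subsection{Performance Comparison of Full and Reduced DA-DR MPC}
We can now state the main result.
\begin{thm}\label{main}
Let $n\ge2$ and $N_h\ge2$, and let $\alpha\in(0,1)$, $\epsilon>0$ and $N\ge1$ be arbitrary. There is a universal constant $C$ such that the following statements hold.
\begin{enumerate}
\item[(i)] If $m<n$, then $\Gamma(n,m)=\infty$.
\item[(ii)] $\Gamma(n,n)=\sigma_n$, with $\sigma_n$ given by \eqref{sigma}. As $n\to\infty$, $\sigma_n\sim\sqrt{2\pi n/e}$.
\item[(iii)] For every $m\ge n$,
\[
C^{-1}\psi(n,m)\le\Gamma(n,m)-1\le C\psi(n,m).
\]
\item[(iv)] Every regular problem of size at most $M$ satisfies $\rho_n\le C\log(1+M/n)$. Conversely, for arbitrarily large $M$ there is a regular problem of size at most $M$, with horizon two and a state dimension $n$ depending on $M$, for which
\[
\rho_n\ge\frac{\log M}{C(\log\log M)^2}.
\]
\end{enumerate}
The upper bounds on the loss in (ii)--(iv) hold for every problem that satisfies Assumption~\ref{body}, regular or not.
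\end{thm}
\begin{pf}
The upper bounds are Propositions~\ref{upper} and~\ref{logbound}. The asymptotic formula for $\sigma_n$ follows from Stirling's formula. Each lower bound is obtained by applying Proposition~\ref{realize} to a suitable model.\par
For (i), take $\mathcal{P}=\Delta_{n+1}$ and $T=[\,I\ \ 0\,]$. Then $b_m=0$ for $m<n$, and we let $\eta\to0$.\par
For (ii) and (iii), take $\mathcal{P}=\Delta_J$, and let the columns of $T$ be increasingly dense subsets of the unit sphere. Then $\vr T\mathcal{P}\to1$, while the bounds of Lemma~\ref{sections} do not depend on $J$. Letting $\eta\to0$, we obtain $\Gamma(n,n)\ge\sigma_n$ and
\begin{equation}\label{lower}
\Gamma(n,m)\ge1+\tfrac14(m+1)^{-2/(n-1)},\qquad
\Gamma(n,m)\ge\frac1{C_1}\sqrt{\frac{n}{\log(2+m/n)}},
\end{equation}
with a universal $C_1\ge1$. If the right-hand side of the second inequality is at least $2$, then $\Gamma(n,m)-1$ is at least half of it, and hence at least $\psi(n,m)/C$. Otherwise, the square root in $\psi(n,m)$ is at most $\sqrt{1+4C_1^2}$. The first inequality then gives the claim, because $(m+1)^{-2/(n-1)}\ge\frac14m^{-2/(n-1)}$.\par
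For (iv), use the model of Lemma~\ref{small} with $N_h=2$ and small $\eta$. It gives $\rho_n\ge t/(C\log n)$ for a problem of size at most $M=\lceil Cn^2(2t)^t\rceil$. As $t\to\infty$, $\log M$ is of order $t\log t$, while $\log n$ and $\log\log M$ are both of order $\log t$. \hfill$\square$
\end{pf}
\begin{rem}
Let $0<\eta\le1$. By \eqref{fine}, a loss of at most $1+\eta$ is achieved whenever $m+1\ge(144/\eta)^{(n-1)/2}$, for any horizon, input dimension and sample size. By \eqref{lower}, such a guarantee for all problems requires $m+1\ge(4\eta)^{-(n-1)/2}$.
\end{rem}

\section{Illustrative Example and Discussion}
\subsection{A Planar System}
The threshold in Theorem~\ref{main} can be seen in a small instance. Take $n=N_h=2$, $\mathcal{P}=\Delta_3$, $T=\frac12[\,I\ \ 0\,]$ and $\theta=0$ in the proof of Proposition~\ref{realize}. The system has eight inputs, and $\|Bu\|\le2.2$ on $\mathcal{U}_0$. In the coordinate $\xi$, the set $\XDA$ contains a triangle of area $\frac18$.\par
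By \eqref{xi}, the feasible set of any tube lies in a disk of radius $2.2a$, whose area is at most $16a^2$. With one feedback variable, the feasible set lies within distance $2.2a$ of a segment of length at most $1/\sqrt2$. Its area is then at most $3.2a+16a^2$. For $a=10^{-3}$, the area under DA-DR MPC exceeds these two areas by factors of at least $7800$ and $38$, respectively. With two variables there is no loss, because every feasible feedback has the form $K^\lambda$ with $\lambda\in\Delta_3$.

\subsection{Discussion}
The exact constants in low dimensions are $\sigma_2^2=4\pi/(3\sqrt3)\approx2.42$ and $\sigma_3^3=3\sqrt3\pi/2\approx8.16$. The engine model in \cite{cd} has three states. For any three-state problem satisfying Assumption~\ref{body}, three suitable feedback variables retain more than $49\%$ of the volume radius, or $12\%$ of the volume, whatever the horizon.\par
The lower bounds are worst-case statements. They use over-actuated systems with a large disturbance matrix, in which the input and terminal constraints are active and the chance constraints are not. For this reason they hold for every ambiguity set, and also for robust MPC. They do not exclude a smaller loss on a particular plant.

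\section{Conclusion}
This study turned the comparison between DA-DR MPC and tube-based MPC into a quantitative statement for all affine families of feedback policies. For $n\ge2$ states and an unrestricted number of inputs, the worst-case loss is infinite below $n$ feedback variables and equals $\sigma_n$ at $n$ variables. From $n$ variables on, its excess over one is of order $\psi(n,m)$. With $n$ variables, the loss is also at most logarithmic in the problem size.\par
Several questions remain open. The size-dependent bounds differ by a factor of order $(\log\log M)^2$. The subspaces are shown to exist for a fixed ambiguity set, and we have not studied how to compute them efficiently or update them as new samples arrive. The worst case for a bounded number of inputs is also not determined here.

\appendix
\section{Appendix}
This appendix contains the two remaining geometric arguments.

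\subsection{Proof of Lemma~\ref{sections}(c)}
\begin{pf}
We keep the notation $d,\beta_j,q_j,\mathcal{Y}$ and set
\[
\tau:=\sqrt{2\log(2+d/n)}\ge1,\qquad s:=n/\tau,\qquad r:=5\tau/\sqrt n .
\]
Note that $e^{-\tau^2/2}\le\min\{1,n/d\}$.\par
First, we cover $\mathcal{Y}$ by at most $e^{3n}$ balls of radius $r$. We use the integral of a maximum of Gaussian densities, whose relation to covering numbers is studied in \cite{mourtada}. Let
\[
\phi(b):=\min_{b'\in\R}\left\{\tfrac12(b-b')^2+\tau|b'|\right\}.
\]
This function equals $b^2/2$ for $|b|\le\tau$ and $\tau|b|-\tau^2/2$ otherwise. Hence
\[
\int_\R e^{-\phi}\le\sqrt{2\pi}+2e^{-\tau^2/2}/\tau\le\sqrt{2\pi}\,(1+n/d).
\]
For $y\in\mathcal{Y}$ we have $\sum_j\beta_j|\langle q_j,y\rangle|=1$. Together with $\sum_j\beta_jq_jq_j^\top=I$, this gives, for all $z\in\R^d$,
\[
\tfrac12\|z-sy\|^2+\tau s\ge\sum_j\beta_j\phi(\langle q_j,z\rangle).
\]
By (V4) and $\tau s=n$,
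\begin{equation}\label{wills}
(2\pi)^{-d/2}\int_{\R^d}\max_{y\in\mathcal{Y}}e^{-\|z-sy\|^2/2}\,dz\le e^n(1+n/d)^d\le e^{2n}.
\end{equation}
Suppose that $\mathcal{Y}$ contains $L=\lceil e^{3n}\rceil$ points $y_k$ at mutual distances at least $r$. Consider the Voronoi cells of the points $sy_k$. A standard Gaussian vector centered at $sy_k$ leaves its cell with probability at most $\frac12(L-1)e^{-s^2r^2/8}$. This is at most $\frac12$, because $s^2r^2=25n$. Summing over the cells shows that the left-hand side of \eqref{wills} is at least $L/2>e^{2n}$, a contradiction. A maximal $r$-separated subset of $\mathcal{Y}$ therefore has at most $e^{3n}$ points, and it provides the centers of the covering.\par
Next, fix a center $y^0$, corresponding to $\lambda^0\in\Lambda$. Let $\Lambda_0\subseteq\Lambda$ correspond to the points $y\in\mathcal{Y}$ with $\|y-y^0\|\le r$. Set $\chi_j:=(\langle p_j,\gamma\rangle-\tau)_+$, so that $\E\chi_j^2\le e^{-\tau^2/2}$. For $\lambda\in\Lambda_0$, the Cauchy--Schwarz inequality gives
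\[
\begin{aligned}
\langle T\lambda,\gamma\rangle&\le\tau+\sum_j\lambda^0_j\chi_j+\sum_j\beta_j\langle q_j,y-y^0\rangle\chi_j\\
&\le\tau+\sum_j\lambda^0_j\chi_j+r\Big(\sum_j\beta_j\chi_j^2\Big)^{1/2}.
\end{aligned}
\]
Thus $\E h_{T\Lambda_0}(\gamma)\le\tau+1+r\sqrt n\le7\tau$, and (V1) gives $\vr T\Lambda_0\le7\tau\sqrt{2/n}$. Adding the volumes of at most $e^{3n}$ such pieces yields $\vr T\Lambda\le7e^3\tau\sqrt{2/n}$. Since $d\le m+1$, this proves (c). \hfill$\square$
\end{pf}

\subsection{Proof of Lemma~\ref{small}}
\begin{pf}
The model consists of local distributions with consistent means, in the spirit of \cite{sa}. It is analyzed by a random selection of coordinates, as in \cite{talagrand}.\par
Split the $n=t^2$ coordinates into $t$ blocks of size $t$. There are $t^t$ tuples $I=(i_1,\dots,i_t)$ with $i_l$ in block $l$. Consider the families $(\mu_I)_I$ of probability vectors on $\{-1,1\}^t$ for which some $x\in\R^n$ satisfies
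\begin{equation}\label{means}
\sum_{y\in\{-1,1\}^t}\mu_{I,y}\,y_l=x_{i_l}\qquad\text{for all }I\text{ and }l .
\end{equation}
After division by $t^t$, these families form a section $\mathcal{P}$ of $\Delta_J$ with $J=(2t)^t$. It contains the uniform vector. The point $x$ is a linear function $T$ of the family, and $T\mathcal{P}=[-1,1]^n$.\par
Let $\Lambda\subseteq\mathcal{P}$ be compact and convex with $\dim\Lambda\le n$ and $\vol T\Lambda>0$. Then $T$ is injective on the affine hull of $\Lambda$. Each $\mu_{I,y}$ is therefore an affine function of $x$ that is non-negative on $T\Lambda$. The volume of $\mathcal{K}:=(T\Lambda-x^0)\cap(x^0-T\Lambda)$ has mean $2^{-n}\vol T\Lambda$ over $x^0\in T\Lambda$. Fix $x^0$ for which it is at least this large. Non-negativity on $x^0+\mathcal{K}$ allows us to write
\[
\mu_{I,y}(x^0+x)=\mu_{I,y}(x^0)\big(1+\langle\zeta_{I,y},x\rangle\big),\qquad\zeta_{I,y}\in\mathcal{K}^\circ .
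\]
If $\mu_{I,y}(x^0)=0$, the function vanishes identically and we take $\zeta_{I,y}=0$. The linear part of \eqref{means} is
\[
x_{i_l}=\sum_y\mu_{I,y}(x^0)\,y_l\,\langle\zeta_{I,y},x\rangle\qquad\text{for all }x\in\R^n .
\]
Let $\Theta$ be the matrix from (V6) for $\mathcal{K}$. Inserting $x=\Theta e_{i_l}$ and summing over $l$ gives
\begin{equation}\label{select}
\sum_{l=1}^t\Theta_{i_li_l}\le\max_{\zeta\in\Theta\mathcal{K}^\circ}\sum_{l=1}^t|\zeta_{i_l}| .
\end{equation}
Now let $I$ be uniformly random, so that the $i_l$ are independent. The left-hand side of \eqref{select} has mean $(\operatorname{tr}\Theta)/t\ge t(\det\Theta)^{1/n}$. Let $\varepsilon_l$ be independent random signs. Symmetrization and the contraction principle \cite[Chapters~4 and~6]{lt} give
\[
\E\max_{\zeta}\sum_l\big(|\zeta_{i_l}|-\E|\zeta_{i_l}|\big)
\le2\,\E\max_\zeta\sum_l\varepsilon_l|\zeta_{i_l}|
\le2\,\E\max_\zeta\sum_l\varepsilon_l\zeta_{i_l},
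\]
with all maxima over $\Theta\mathcal{K}^\circ$. Put $w_0:=\sqrt{\pi/2}\;\E h_{\Theta\mathcal{K}^\circ}(\gamma)$. The indices $i_l$ are distinct. Conditioning $\gamma$ on the signs of its coordinates $i_l$ and applying Jensen's inequality shows that the last expectation is at most $w_0$. Furthermore, for every $\zeta\in\Theta\mathcal{K}^\circ$,
\[
\sum_l\E|\zeta_{i_l}|=\|\zeta\|_1/t\le\|\zeta\|=\sqrt{\pi/2}\;\E|\langle\zeta,\gamma\rangle|\le w_0 .
\]
Taking expectations in \eqref{select} thus gives $t(\det\Theta)^{1/n}\le3w_0$. Finally, (V1), the bound $\omega_n^{1/n}\le C/\sqrt n$ and (V6) yield
\[
(\vol T\Lambda)^{1/n}\le2(\vol\mathcal{K})^{1/n}
\le\frac Cn(\det\Theta)^{1/n}\,\E h_{\Theta^{-1}\mathcal{K}}(\gamma)\le\frac{C\log n}{t}.
\]
This is the claimed bound on $b_n$. \hfill$\square$
\end{pf}

\end{document}
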